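# DEEP-TRIM ON ONE HYPERPLANE: A DIRECT PROOF OF THE SPARSITY BOUND FOR L1 PRUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pruning a deep network with an ℓ₁ penalty comes with a guarantee that does not depend on the size of the layer. The Deep-Trim theorem says that, under general position, a stationary point has no more non-zero weights than it has support labels. The original proof refers its decisive step to the lasso literature, where the step is carried out by turning a linear dependence into an affine one. In this note we show that: (a) no dependence needs to be constructed, because the stationarity equation already exhibits a hyperplane containing a signed Jacobian column for every surviving weight; (b) general position has to refer to the Jacobian of the penalized logits, since the statement is false if it is assumed only of the full Jacobian. The resulting proof is three sentences long and uses no lemma.

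## 1 INTRODUCTION

Connection pruning compresses a deep neural network (DNN) by setting most of its weights to zero, and an ℓ₁ penalty is a standard way to produce the zeros. Theorem 1 of the Deep-Trim paper (Anonymous) bounds the number of weights that survive in one layer by the number of *support labels*, the logits on which some subgradient of the loss is non-zero. The bound holds for every positive regularization strength.

Bounds of this kind are well known for shallow models. Rosset et al. (2004) and Tibshirani (2013) bound the support of an ℓ₁-regularized solution by the number of samples. Chrétien and Darses (2011) obtain such a bound from basic solutions of a linear program. Ewald and Schneider (2020) and Schneider and Tardivel (2020) characterize uniqueness through faces of the dual unit ball, which yields a bound by the rank. Closest in statement is the work of Yen et al. (2016), who bound the number of non-zero weights of a linear classifier by the number of non-zero dual variables.

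The Deep-Trim proof writes down the stationarity equations and asserts, with a reference to Tibshirani (2013), that general position makes them unsolvable when too many weights are non-zero. The simplest complete justification we know of is the one in Section 2.2 of that reference. For a matrix with $m$ rows, it runs as follows:

1. Select $m+1$ active columns and take a linear dependence among them.
2. Solve the dependence for one column, and insert the signs of the weights.
3. Pair both sides with the residual to show that the coefficients sum to one.
4. Conclude that one signed column lies in the affine hull of the others, contradicting general position.

This note makes two points. (a) Steps 1–3 can be deleted. For the sparsity bound, their only role is to produce an affine subspace containing too many signed columns, and the stationarity equation defines such a subspace from the start. (b) The source does not specify to which rows the hypothesis applies, and the choice matters. We prove the bound for every set of rows that carries the loss subgradient. We also show that general position of the full Jacobian alone does not give the bound by support labels.

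The ingredients are not new. The definition of general position is Tibshirani's, and viewing a dual vector as a supporting hyperplane of the signed columns is familiar from sparse recovery (Donoho (2005)). Our contribution is to use that view to remove the algebra from Tibshirani's argument, and to make the Deep-Trim hypothesis precise.

## 2 PROBLEM FORMULATION

Consider a piecewise-linear DNN with $K$ logits on each of $N$ samples, and put $n=NK$. Fix all layers but one, and let $w\in\mathbb R^d$ be the vectorized weights of that layer. Write $X(w)\in\mathbb R^n$ for the vector of logits. Given a convex loss $L:\mathbb R^n\to\mathbb R$, which need not be differentiable, the layerwise objective is

$$\lambda\|w\|_1+L(X(w)).\tag{1}$$

We write $nnz(\cdot)$ for the number of non-zero entries. For $T\subseteq[n]$, the subscript $T$ keeps the rows of a matrix, or the entries of a vector, indexed by $T$.

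**Definition 1** (Support Labels; Anonymous). *The set $\mathcal S(w)$ consists of the indices $i\in[n]$ such that $a_i\ne0$ for at least one $a\in\partial L(X(w))$. Its size is written $N k_{\mathcal S}(w)$.*

**Stationary Points.** Suppose $\hat w$ lies on a single linear piece, so that $X$ is affine near $\hat w$, with Jacobian $V\in\mathbb R^{n\times d}$. As in the source, stationarity of (1) is the first-order condition

$$0\in V^{T}\partial L(X(\hat w))+\lambda\,\partial\|\hat w\|_1 .$$

The absolute value has derivative $\operatorname{sign}(t)$ at $t\neq0$. Hence a stationary point has a subgradient $a\in\partial L(X(\hat w))$ with

$$[V^{T}a]_r=-\lambda\operatorname{sign}(\hat w_r)\qquad\text{whenever }\hat w_r\ne0.\tag{2}$$

By Definition 1, this $a$ vanishes outside $\mathcal S(\hat w)$.

**Definition 2** (General Position; Tibshirani (2013), Section 2.2). *A matrix with columns $v_1,\dots,v_d\in\mathbb R^m$ is in general position if every affine subspace of dimension $k<m$ contains $v_r$ or $-v_r$ for at most $k+1$ indices $r$.*

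## 3 ONE HYPERPLANE: THEORY

**Theorem 1** (Deep-Trim Bound). *Let $\lambda>0$, and let $\hat w$ be a stationary point of (1) on a single linear piece, with Jacobian $V$ and with $a$ as in (2). Let $T\subseteq[n]$ be any set outside which $a$ vanishes. If $V_T$ is in general position, then $nnz(\hat w)\le|T|$. In particular, if the Jacobian $V_{\mathcal S(\hat w)}$ of the support labels is in general position, then*

$$nnz(\hat w)\le N\,k_{\mathcal S}(\hat w).$$

*Proof.* Writing $v_r$ for the $r$-th column of $V_T$, equation (2) says that for each $r$ with $\hat w_r\neq0$ the point $-\operatorname{sign}(\hat w_r)\,v_r$ belongs to

$$H=\{z\in\mathbb R^{|T|}:\langle a_T,z\rangle=\lambda\}.$$

Since $\lambda\ne0$, the set $H$ is either empty or an affine subspace of dimension $|T|-1$. In the first case there is no such $r$, and in the second Definition 2 allows at most $|T|$ of them. □

**Strength of the Statement.** Taking $T=\mathcal S(\hat w)$ gives the Deep-Trim theorem, for every convex loss and every $\lambda>0$. Taking $T$ to be the support of $a$ gives $nnz(\hat w)\le nnz(a)$, the sharper inequality asserted inside the original proof. When every label is a support label, as with the logistic loss, $V_{\mathcal S(\hat w)}$ is $V$ itself.

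**Linear Independence.** The four-step argument also shows that the active columns are linearly independent, and the shortcut retains this conclusion. For $\hat w\ne0$, let $U$ be the span of the $v_r$ with $\hat w_r\neq 0$. Their signed copies lie in $H\cap U$, which has dimension $\dim U-1$. Definition 2 then gives $nnz(\hat w)\le\dim U$.

The source regards its hypothesis as mild because it holds for continuously distributed matrices. For completeness we derive this form of the theorem too, by applying the null-set argument of Tibshirani (2013) to each set of rows.

**Corollary 1** (Almost Every Jacobian). *There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^{n\times d}$ with the following property. For every convex loss, every $\lambda>0$, and every stationary point $\hat w$ on a single linear piece with Jacobian $V\notin\mathcal Z$,*

$$nnz(\hat w)\le nnz(a)\le N\,k_{\mathcal S}(\hat w).$$

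*Proof.* Let $\mathcal Z$ be the set of $V$ for which some $V_T$ is not in general position. For such a $T$, some $k+2\le|T|+1$ signed columns of $V_T$ with distinct indices lie in an affine subspace of dimension $k$. One of them therefore lies in the affine hull of at most $|T|$ others. With the other columns fixed, this hull has dimension less than $|T|$, so it is null in $\mathbb R^{|T|}$. By Fubini's theorem and a finite union over $T$, indices and signs, $\mathcal Z$ is null. For $V\notin\mathcal Z$, apply Theorem 1 with $T$ the support of $a$. □

The corollary concerns generic matrices. It does not assert that the Jacobian of a particular trained network avoids $\mathcal Z$.

## 4 ONE HYPERPLANE: THE HYPOTHESIS

The source's phrase "$V$ in general position" could be taken to mean Definition 2 for the full matrix only. Theorem 1 with $T=[n]$ then gives $nnz(\hat w)\le NK$. Under that reading the bound by support labels is false, and $NK$ can be attained with just one support label.

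**Proposition 1** (The Full Jacobian Is Not Enough). *For every $d\ge2$ and $\lambda\in(0,1]$, there is a ReLU network with hinge loss, $N=d$ and $K=1$, that has a stationary point $\hat w$ on a single linear piece such that $V$ is in general position, $nnz(\hat w)=d$, and $Nk_{\mathcal S}(\hat w)=1$.*

*Proof.* Let $\mathbf 1\in\mathbb R^d$ be the all-ones vector. Take the samples $x_1=\mathbf 1$ and $x_i=\mathbf 1+e_i$ for $2\le i\le d$, all labelled $+1$. Set

$$X_i(w)=[\langle x_i,w\rangle]_+,\qquad L(X)=\sum_{i=1}^d[1-X_i]_+,\qquad \hat w=\mathbf 1/d .$$

At $\hat w$ the first logit equals $1$ and the others equal $1+1/d$. All are positive, so $X$ is linear near $\hat w$, and $V$ has rows $x_1,\dots,x_d$. These rows form a basis, so the columns of $V$ are linearly independent. Signed columns with distinct indices are therefore affinely independent, and $V$ is in general position.

The subdifferential of the loss at $X(\hat w)$ is $[-1,0]\times\{0\}^{d-1}$, so $\mathcal S(\hat w)=\{1\}$. It contains $a=-\lambda e_1$, which satisfies $V^Ta+\lambda\mathbf 1=0$. Thus $\hat w$ is stationary, and all $d$ of its entries are non-zero. □

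The example works because general position is not inherited when rows are deleted: here $V_{\mathcal S(\hat w)}=(1,\dots,1)$. For $d=2$, every square minor of $V$ is also non-zero, so that other common meaning of general position does not suffice either.

## 5 CONCLUSION

At a stationary point, each surviving weight places a signed Jacobian column on a single hyperplane in the space of support labels. General position limits the number of such columns to the dimension of that space, which is the Deep-Trim bound. The argument needs no null vector, linear program or uniqueness theorem, and it identifies the rows of the Jacobian on which the hypothesis should be placed.

## REFERENCES

Anonymous. Deep-Trim: Revisiting L1 regularization for connection pruning of deep network. Manuscript submitted for double-blind review.

Saharon Rosset, Ji Zhu, and Trevor Hastie. Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research*, 5:941–973, 2004.

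Ryan J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

Stéphane Chrétien and Sébastien Darses. On the generic uniform uniqueness of the LASSO estimator. *arXiv preprint arXiv:1105.1430*, 2011.

Karl Ewald and Ulrike Schneider. On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. *Electronic Journal of Statistics*, 14, 2020. arXiv:1708.09608.

Ulrike Schneider and Patrick Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. *arXiv preprint arXiv:2004.09106*, 2020.

Ian En-Hsu Yen, Xiangru Huang, Pradeep Ravikumar, Kai Zhong, and Inderjit Dhillon. PD-Sparse: A primal and dual sparse approach to extreme multiclass and multilabel classification. In *International Conference on Machine Learning*, pages 3069–3077, 2016.

David L. Donoho. Neighborly polytopes and sparse solution of underdetermined linear equations. Technical report, Department of Statistics, Stanford University, 2005.
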